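# Best possible rates for Pólya Tree posteriors and differential entropy estimation when the density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the posterior of a Pólya Tree prior, chosen independently of the sample size, can converge when the true density need not stay away from zero. The model is a sufficiently large ball of $\alpha$-Hölder densities on $[0,1]^d$, with $0<\alpha\le1$ and $s=\alpha/d$. Among trees whose splits halve the volume, with arbitrary Beta parameters, the best worst-case Kullback–Leibler or squared Hellinger rate is $n^{-r}$ with $r=s(1-r)^2$. Among trees on arbitrary Borel partitions, the best squared Hellinger rate has $r(2+r)=2s(1-r)$. For Lipschitz densities on $[0,1]$ these exponents are $(3-\sqrt5)/2$ and $\sqrt6-2$, while the minimax exponent is $1/2$. The first exponent is also the best one for the entropy estimator of Corrêa, Stern and Stern, over volume-halving trees with level-dependent parameters satisfying Kraft's condition.

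## 1 Introduction

A Pólya Tree (Ferguson, 1974; Lavine, 1992) splits the sample space in two, again and again, and shares the mass of each cell between its two parts according to independent Beta variables. Its posterior is explicit, so its rates of convergence can be studied by direct calculation.

Let $X_1,\dots,X_n$ be i.i.d. with density $f_0$ on $[0,1]^d$, and let $\theta$ be a draw from the posterior. A sequence is a **contraction rate** if the loss between $f_0$ and $\theta$, divided by that sequence, is bounded in probability. The **risk** is the loss averaged over both the sample and the draw.

Corrêa, Stern and Stern (2025) obtain a Kullback–Leibler risk of $O(n^{-2\alpha/(1+2\alpha)})$ when $d=1$ and $f_0$ is $\alpha$-Hölder and bounded away from zero. They also introduce a consistent estimator of differential entropy, and suggest that estimators of this kind can sometimes be optimal.

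Their exponent is minimax, so the natural improvement is to enlarge the class of densities. Without the lower bound on $f_0$, the minimax squared Hellinger rate is $n^{-s/(1+s)}$, where $s=\alpha/d$ (Birgé, 1986). We show that no Pólya Tree reaches this rate, and we find what can be reached. Throughout, the prior does not depend on $n$, and the worst case is taken over a Hölder ball with $0<\alpha\le1$ and radius at least $21$. Formal statements are in Section 3.

**Theorem 1.** *Among Pólya Trees whose splits halve the volume, the best worst-case Kullback–Leibler or squared Hellinger rate is $n^{-r_c}$, where $r_c=s(1-r_c)^2$. The best $L_1$ rate is $n^{-q_c}$, where $q_c=s(1-q_c)(1-2q_c)$.*

The cells may have any shape, and every split may have its own two parameters. For $s=1$, the Kullback–Leibler optimum is attained by the parameters $2^{l/\varphi}$ at level $l$, where $\varphi$ is the golden ratio. Unequal splits help, but do not close the gap.

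**Theorem 2.** *Among Pólya Trees on arbitrary Borel partitions, the best worst-case squared Hellinger risk has order $n^{-r_*}$, where $r_*(2+r_*)=2s(1-r_*)$. Moreover $r_c<r_*<s/(1+s)$.*

The tree that attains this rate has disconnected cells. Each interval is accompanied by small intervals taken from other parts of the sample space.

**Theorem 3.** *Among volume-halving Pólya Trees with level parameters satisfying $\sum_l1/a_l<\infty$, the best worst-case rate of the Corrêa–Stern–Stern entropy estimator is $n^{-r_c}$.*

Theorems 1 and 3 come from a trade-off, Theorem 4: fast contraction at the uniform density forces slow contraction at some density with a single zero.

Section 2 fixes notation. Section 3 states the results, relates them to earlier work and outlines the arguments. The appendices contain the complete proofs.

## 2 Basic definitions

### 2.1 Pólya Trees

We use the following notation.

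- $\lambda$ is Lebesgue measure on $\mathcal X=[0,1]^d$, and $|x|$ is the maximum norm.
- $E$ is the set of finite binary words, $l(\epsilon)$ is the length of $\epsilon$, and $E_k^*$ is the set of words of length $k$. We write $\epsilon'\succeq\epsilon$ if $\epsilon'$ begins with $\epsilon$.
- A partition is a family of Borel cells $B_\epsilon$, with $B_\emptyset=\mathcal X$ and $B_\epsilon=B_{\epsilon0}\sqcup B_{\epsilon1}$, that generates the Borel sets up to $\lambda$-null sets.
- For a density $f$, put $p_\epsilon=\int_{B_\epsilon}f$ and $y_{\epsilon i}=p_{\epsilon i}/p_\epsilon$.

A **Pólya Tree** with parameters $b_\epsilon>0$ draws independent $Y_{\epsilon0}\sim\mathrm{Beta}(b_{\epsilon0},b_{\epsilon1})$. It sets $Y_{\epsilon1}=1-Y_{\epsilon0}$ and $\theta(B_{\epsilon i})=\theta(B_\epsilon)Y_{\epsilon i}$. The posterior is the Pólya Tree with parameters $b_\epsilon+N_\epsilon$, where $N_\epsilon$ counts the observations in $B_\epsilon$. The symbols $\mathbb P_{f,n}$ and $\mathbb E_{f,n}$ refer to $n$ observations from $f$ together with a posterior draw $\theta$. Two restrictions will sometimes be imposed.

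**Assumption 1** (Canonical partition). $\lambda(B_\epsilon)=2^{-l(\epsilon)}$ for all $\epsilon$.

**Assumption 2** (Level parameters). $b_\epsilon=a_{l(\epsilon)}$, with $\sum_l1/a_l<\infty$.

Under both, $\theta$ has a density (Kraft, 1964). Every prior considered by Corrêa, Stern and Stern satisfies both. For $\beta>0$, let $\Pi_\beta$ be the tree that bisects the coordinates in cyclic order and has $a_l=2^{\beta l}$.

Our losses are $K(f,\theta)=\int f\log(f/\theta)$, $d_H^2(f,\theta)=\int(\sqrt f-\sqrt\theta)^2$ and $\|f-\theta\|_1$. Each is the increasing limit of its values on the level-$k$ partitions, and we use this limit as the definition when $\theta$ has no density. Recall that $d_H^2\le K$ and $d_H^2\le\|f-\theta\|_1\le2d_H$. Put
$$K_\epsilon=\sum_{i=0,1}y_{\epsilon i}\log\frac{y_{\epsilon i}}{Y_{\epsilon i}},\qquad \Delta_\epsilon=\sum_{i=0,1}\big(\sqrt{y_{\epsilon i}}-\sqrt{Y_{\epsilon i}}\big)^2\le K_\epsilon .$$

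**Lemma 1.** *For every partition, with sums over the words that have $p_\epsilon>0$,*
$$K(f,\theta)=\sum p_\epsilon K_\epsilon,\qquad \|f-\theta\|_1\le2\sum p_\epsilon|Y_{\epsilon0}-y_{\epsilon0}|,$$
$$d_H^2(f,\theta)=\sum\sqrt{p_\epsilon\theta(B_\epsilon)}\,\Delta_\epsilon\le10\sum p_\epsilon\Delta_\epsilon .$$

These facts are known. The first is the chain rule behind the representation theorem of Corrêa, Stern and Stern. The last is a subadditivity inequality of the kind found by Jayram (2009).

### 2.2 Regularity conditions on $f_0$

Fix $0<\alpha\le1$ and $L\ge21$, and put $s=\alpha/d$. Let $\mathcal H$ be the set of densities on $\mathcal X$ such that
$$|f(x)-f(x')|\le L|x-x'|^\alpha\qquad\text{for all }x,x'.$$
Some restriction on $L$ is needed, because a small ball contains only densities bounded away from zero. The three exponents below are the unique roots in $(0,1/2)$ of their equations.

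| Exponent | Equation | Value at $s=1$ | Minimax exponent |
|---|---|---|---|
| $r_c$ | $r=s(1-r)^2$ | $(3-\sqrt5)/2\approx0.382$ | $s/(1+s)$ |
| $r_*$ | $r(2+r)=2s(1-r)$ | $\sqrt6-2\approx0.449$ | $s/(1+s)$ |
| $q_c$ | $q=s(1-q)(1-2q)$ | $1-1/\sqrt2\approx0.293$ | $s/(1+2s)$ |

Solving each equation for $s$ shows that $r_c<r_*<s/(1+s)$ and $q_c<s/(1+2s)$.

## 3 Main results

**Theorem 1** (Canonical partitions).

*(a) For every Pólya Tree satisfying Assumption 1 there is an $f_0\in\mathcal H$, with at most one zero, such that $n^{r_c}d_H^2(f_0,\theta)$ does not tend to $0$ in $\mathbb P_{f_0,n}$-probability. The same is true of $n^{r_c}K(f_0,\theta)$ and, for a possibly different $f_0$, of $n^{q_c}\|f_0-\theta\|_1$.*

*(b) For $\Pi_\beta$ with $\beta=r_c/(1-r_c)$,*
$$\sup_{f\in\mathcal H}\mathbb E_{f,n}K(f,\theta)=O(n^{-r_c}).$$
*For $\Pi_\beta$ with $\beta=2q_c/(1-2q_c)$, we have $\sup_{f\in\mathcal H}\mathbb E_{f,n}\|f-\theta\|_1=O(n^{-q_c})$.*

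The rate theorems of Castillo (2017), Castillo and Mismer (2021) and Corrêa, Stern and Stern (2025) assume that $f_0$ is bounded away from zero. Theorem 1 measures what classical Pólya Trees lose without this assumption, even after they are retuned with knowledge of $\alpha$ and $L$.

**Theorem 2** (Arbitrary partitions).

*(a) Every Pólya Tree satisfies*
$$\limsup_{n\to\infty}\;n^{r_*}\sup_{f\in\mathcal H}\mathbb E_{f,n}d_H^2(f,\theta)>0 .$$

*(b) There is a Pólya Tree that draws densities and has $\sup_{f\in\mathcal H}\mathbb E_{f,n}d_H^2(f,\theta)=O(n^{-r_*})$.*

Lower bounds for posterior rates were studied by Castillo (2008). Bounds covering a whole class of priors are known for Gaussian processes, where they rest on the linearity of the posterior mean (Giordano, Ray and Schmidt-Hieber, 2022; Agapiou and Wang, 2024). We know of no earlier bound of this kind for Pólya Trees. Our test densities use the classical device of small bumps with random signs. That low densities change Hellinger rates is due to Birgé (1986).

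Let $H(f)=-\int f\log f$. The estimator of Corrêa, Stern and Stern is the posterior mean of $-n^{-1}\sum_i\log\theta(X_i)$, that is,
$$\hat H_n=-\frac1n\sum_{l\ge1}\sum_{\epsilon\in E_{l-1}^*}\sum_{i=0,1}N_{\epsilon i}\big[\log2+\psi(N_{\epsilon i}+a_l)-\psi(N_\epsilon+2a_l)\big],\tag{1}$$
where $\psi$ is the digamma function.

**Theorem 3** (Differential entropy).

*(a) Under Assumptions 1 and 2 there is an $f_0\in\mathcal H$, constant on the boundary of $\mathcal X$, with*
$$\limsup_{n\to\infty}\;n^{r_c}\big|\mathbb E_{f_0,n}\hat H_n-H(f_0)\big|>0 .$$

*(b) For $\Pi_\beta$ with $\beta=r_c/(1-r_c)$, we have $\sup_{f\in\mathcal H}\mathbb E_{f,n}(\hat H_n-H(f))^2=O(n^{-2r_c})$.*

On periodic $\alpha$-Hölder balls, the Kozachenko–Leonenko estimator has root mean squared error $O(n^{-s/(1+s)}\log n)$ (Jiao, Gao and Han, 2018). The density in (a) belongs to such a ball. Hence $\hat H_n$ is polynomially worse in the worst case, for every prior allowed in (a).

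**Theorem 4** (Trade-off). *Let $\beta>0$, $q=\beta/(2+2\beta)$ and $\kappa=s/(1+s+\beta)$.*

*(a) Suppose that Assumption 1 holds and that $n^q\|1-\theta\|_1\to0$ in $\mathbb P_{1,n}$-probability. Then there is an $f_0\in\mathcal H$, with exactly one zero and constant on the boundary of $\mathcal X$, such that $n^\kappa d_H^2(f_0,\theta)\to\infty$ in $\mathbb P_{f_0,n}$-probability along a subsequence.*

*(b) For $\Pi_\beta$, uniformly in $f\in\mathcal H$,*
$$\mathbb E_{f,n}K(f,\theta)=O(n^{-2q}+n^{-\kappa}),\qquad \mathbb E_{f,n}\|f-\theta\|_1=O(n^{-q}+n^{-\kappa}).$$
*At $f=1$ the terms $n^{-\kappa}$ can be omitted.*

Theorem 1 follows. Its first choice of $\beta$ gives $2q=\kappa=r_c$, and its second gives $q=\kappa=q_c$. For the lower bounds, either $f_0=1$ works or Theorem 4(a) supplies $f_0$. Taking $\beta$ just below $2s$ also gives the price of optimality at positive densities.

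**Corollary 1.** *Under Assumption 1, suppose that $\mathbb E_{1,n}K(1,\theta)=O(n^{-2s/(1+2s)})$. Then, for each $\kappa>s/(1+3s)$, there is an $f_0\in\mathcal H$ at which $n^{-\kappa}$ is not a contraction rate for any of the three losses.*

### 3.1 Trade-off theorem

Under $\Pi_\beta$, a split at level $l$ responds to the data once its cell holds about $2^{\beta l}$ points. At $f=1$, about $n^{1/(1+\beta)}$ splits respond, and each adds $1/n$ to the risk. A Hölder density can have height $h=2^{-sl}$ and still vary by a constant factor within the cells of level $l$. This variation goes unnoticed until $nh\approx2^{(1+\beta)l}$, that is, until $h\approx n^{-\kappa}$.

The proof must recover this picture without knowing the parameters or the shapes of the cells. We first show that contraction at $f=1$ makes most splits insensitive to small counts. We then follow $h/(h+\theta)$ down the tree. This transform discounts the cells that hold many points, so it barely changes below level $l$, wherever the cells lie.

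### 3.2 Arbitrary partitions

A cell in a region of low density receives too few observations. Our construction adds to it a small set on which $f$ is large, and removes that set later by a very unequal split with small parameters. Such a split responds to a single observation. Yet it costs little at $f=1$, because one side is nearly empty.

The lower bound shows that these inexpensive sets have total volume $O(m^{-r})$ if the risk at $f=1$ with $m$ observations is $O(m^{-r})$. They therefore cannot help where the density has height about $m^{-r}$. Perturbing a density of this height gives $r_*$.

### 3.3 Differential entropy estimation

The bias of $\hat H_n$ is the Kullback–Leibler risk at sample size $n-1$, minus a term caused by using the data twice. These two terms could cancel. An exact formula at $f=1$ shows that a small bias there forces $a_l$ to grow quickly. The second term is then negligible at every density, and Theorem 4 applies.

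## 4 Conclusion

Over Hölder balls that contain densities with zeros, no fixed Pólya Tree is minimax in Hellinger distance or Kullback–Leibler divergence. The upper and lower bounds in Theorems 1–3 match without logarithmic factors.

It matters that the prior is fixed. Take the partition of $\Pi_\beta$, with $a_l=2$ up to depth $k$ and even splits afterwards. The calculation in Appendix A gives Kullback–Leibler risk $O(2^k/n+2^{-sk})$, which is minimax for a suitable $k=k(n)$. The lower bounds also do not cover mixtures of Pólya Trees. Finally, for arbitrary partitions we have only shown that the best Kullback–Leibler exponent lies in $[r_c,r_*]$.

## Appendix A. Proofs of Lemma 1 and Theorem 4(b)

The letters $c$ and $C$ denote positive constants that do not depend on the sample size, on $f\in\mathcal H$ or on the word. When a word $\epsilon$ is fixed, we drop it and write $p,p_i,y_i,Y_i,b_i,N,N_i$. We also put
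$$A=b_0+b_1,\qquad D=|b_0-b_1|,\qquad t_i=b_i+N_i,\qquad T=A+N .$$
Given $N$, the count $N_0$ is $\mathrm{Bin}(N,y_0)$. Given the data, $Y_0$ is $\mathrm{Beta}(t_0,t_1)$.

*Proof of Lemma 1.* Write $\theta_\epsilon=\theta(B_\epsilon)$. Splitting $B_\epsilon$ increases the three discretized losses by $p_\epsilon K_\epsilon$, by at most $2p_\epsilon|Y_{\epsilon0}-y_{\epsilon0}|$, and by $\sqrt{p_\epsilon\theta_\epsilon}\Delta_\epsilon$, respectively. Summing proves everything except the last inequality.

Let $S$ be the set of minimal words with $\theta_\epsilon>4p_\epsilon$. Let $\Sigma$ be the part of the Hellinger series coming from words that do not begin with a member of $S$. Then
$$\sum_{\epsilon\in S}(\sqrt{p_\epsilon}-\sqrt{\theta_\epsilon})^2\le\Sigma\le2\sum p_\epsilon\Delta_\epsilon .$$
The words beginning with a given $\epsilon\in S$ contribute at most $2\sqrt{p_\epsilon\theta_\epsilon}\le4(\sqrt{p_\epsilon}-\sqrt{\theta_\epsilon})^2$. Hence $d_H^2\le5\Sigma$. ∎

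We use the standard bounds $0<\log x-\psi(x)<1/x$ and
$$\mathbb E\frac1{X+a}\le\frac1{(k+1)y+a-1}\qquad\text{for }X\sim\mathrm{Bin}(k,y),\ a\ge1.\tag{2}$$
To check (2) for $a>1$, add one trial to $X$ to obtain $X^+$. Then
$$1=\mathbb E\frac{X^+}{X^++a-1}+\mathbb E\frac{a-1}{X^++a-1}\ge\big((k+1)y+a-1\big)\,\mathbb E\frac1{X+a}.$$
The case $a=1$ follows by continuity. The first bound below adapts Proposition 8 of Corrêa, Stern and Stern to densities with zeros.

**Proposition 1.** *(i) If $b_0=b_1=a>1$, put $\delta=|y_0-y_1|$ and $v=\min(1/n,p/a)$. Then*
$$p\,\mathbb E_{f,n}K_\epsilon\le(3+a\delta^2)v,\qquad p\,\mathbb E_{f,n}|Y_0-y_0|\le\sqrt{pv}+a\delta v .$$

*(ii) If $b_0\le1$ and $b_1=1$, then $p\,\mathbb E_{f,n}\Delta_\epsilon\le C\min(1/n,\;p_0+b_0p)$.*

*Proof.* (i) Given the data, $-\log Y_i$ has mean $\psi(T)-\psi(t_i)\le\log(T/t_i)+1/t_i$. Put $z_i=(N+1)y_i+a-1$, so that $z_0+z_1=T-1$. Using $\log x\le x-1$ and then (2),
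$$\mathbb E[K_\epsilon\mid N]\le\sum_i\frac{y_i^2T+y_i}{z_i}-1=\frac{(a-1)^2\delta^2}{z_0z_1}+\sum_i\frac{y_i^2+y_i}{z_i}\le\frac{a\delta^2+3}{N+a}.$$
The last step uses $z_0z_1\ge(a-1)(N+a)$ and $z_i\ge y_i(N+a)$.

Given $N$, the variable $Y_0$ has bias $a\delta/T$ in absolute value and variance at most $1/T$. Both claims now follow from $\mathbb E[p/(N+a)]\le v$, a consequence of (2).

(ii) For $N\ge1$, compare in turn the vectors $(y_i)$, $(N_i/N)$, $(t_i/T)$ and $(Y_i)$. Given $N$, the successive squared Hellinger distances have means at most $1/N$, $4/N$ and $1/(T+1)$. Here the first and third are bounded by $\chi^2$ divergences, and the second by the $L_1$ distance. Thus $\mathbb E[\Delta_\epsilon\mid N]\le C/(N+1)$ for all $N\ge0$, and (2) gives the bound $C/n$.

For the other bound, use $\Delta_\epsilon\le2(Y_0+y_0)$ and $\mathbb E[Y_0\mid N]\le b_0+y_0$. ∎

*Proof of Theorem 4(b).* A cell of level $l-1$ has diameter at most $2\cdot2^{-l/d}$. So the quantities $p\delta=|p_0-p_1|$ sum to at most $L2^{-sl}$ over that level. Also $a\delta^2v\le a\delta v\le\min(a/n,p\delta)$. Put
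$$V_n=\sum_{l\ge1}\min\Big(\frac{2^l}n,\frac1{a_l}\Big),\qquad S_n=\sum_{l\ge1}\min\Big(\frac{2^la_l}n,\,L2^{-sl}\Big).$$
Lemma 1, Proposition 1 and the Cauchy–Schwarz inequality give
$$\mathbb E_{f,n}K\le3V_n+S_n,\qquad \mathbb E_{f,n}\|f-\theta\|_1\le2\sum_{l\ge1}\min\Big(\frac{2^l}n,\frac1{a_l}\Big)^{1/2}+2S_n .$$
At $f=1$ we have $\delta=0$, and $S_n$ can be omitted. For $a_l=2^{\beta l}$, each series is geometric on both sides of the level where its two arguments cross. Hence $V_n=O(n^{-2q})$, $S_n=O(n^{-\kappa})$, and the series of square roots is $O(n^{-q})$. ∎

## Appendix B. Proof of Theorem 4(a)

The proof uses three auxiliary results, all under Assumption 1. For $\nu\ge1$ and $j\ge0$, define
$$\rho_\epsilon(\nu)=\frac D{A+\nu}+\frac1{\sqrt{A+\nu}},\qquad \tau_j=\max_{k\le j}\;2^{-k}\sum_{\epsilon\in E_k^*}\rho_\epsilon(2^{j-k}).$$

**Proposition 2.** $\mathbb P_{1,2^j}\big(\|1-\theta\|_1\ge\tau_j/3200\big)\ge1/160$.

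*Proof.* Let $k$ attain the maximum, put $\nu=2^{j-k}$, and fix $\epsilon\in E_k^*$. Write $Z=Z_\epsilon=Y_0-Y_1$.

First condition on the data. Integration by parts gives
$$\mathbb E[(1-Z^2)F'(Z)]=T\,\mathbb E[(Z-\mathbb EZ)F(Z)]$$
for continuously differentiable $F$. The choice $F(z)=z$ gives $\mathbb EZ^2\ge1/(T+1)$. The choice $F(z)=z|z|$ gives
$$\mathbb E|Z|^3\le\Big(\frac2{T+2}+\mathbb EZ^2\Big)\mathbb E|Z|\le3\,\mathbb EZ^2\,\mathbb E|Z| .$$
Since $(\mathbb EZ^2)^2\le\mathbb E|Z|\,\mathbb E|Z|^3$, we obtain $(\mathbb E|Z|)^2\ge1/(3T+3)$.

Now condition only on $N$, and let $e_N=\mathbb E[\,|Z|\mid N]$. Then $e_N\ge\max\{D/T,(3T+3)^{-1/2}\}$ and
$$\mathbb E[Z^2\mid N]\le\frac1{T+1}+\frac{D^2+N}{T^2}\le\frac3{T+1}+\frac{D^2}{T^2}\le10e_N^2 .$$
By the Paley–Zygmund inequality, $\mathbb P(|Z|\ge e_N/2\mid N)\ge1/40$. The event $N\le2\nu$ has probability at least $1/2$, and on it $\rho_\epsilon(\nu)\le5e_N$. Therefore $|Z_\epsilon|\ge\rho_\epsilon(\nu)/10$ with probability at least $1/80$.

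The fraction of words in $E_k^*$ for which this happens, weighted by $\rho_\epsilon(\nu)$, has mean at least $1/80$. It is thus at least $1/160$ with probability at least $1/160$. On that event $2^{-k}\sum_\epsilon|Z_\epsilon|\ge\tau_j/1600$. Finally,
$$2^{-k}|Z_\epsilon|\le|\theta(B_{\epsilon0})-\theta(B_{\epsilon1})|+|\theta(B_\epsilon)-2^{-k}|\le2\sum_i|\theta(B_{\epsilon i})-2^{-k-1}|,$$
and the right side sums to at most $2\|1-\theta\|_1$. ∎

Let $f^{(k)}$ and $\theta^{(k)}$ be the histograms equal to $2^kp_\epsilon$ and $2^k\theta(B_\epsilon)$ on $B_\epsilon$, for $\epsilon\in E_k^*$.

**Proposition 3.** *Let $l\le j$, $h=2^j/n$ and $G(t)=h/(h+t)$. For every density $f$ there is a random variable $W\ge0$ such that*
$$\int|G(f)-G(f^{(l)})|\,d\lambda\le\frac{4\,d_H(f,\theta)}{\sqrt h}+W,\qquad \mathbb E_{f,n}W\le C\Big(2^{(j-l)/2}\tau_j+\sum_{k>j}\tau_k\Big),$$
*with an absolute constant $C$.*

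*Proof.* For $\epsilon\in E_k^*$, put $\nu=\max(1,2^{j-k})$ and
$$\eta_\epsilon=G(2^kp_\epsilon)\sum_i\Big|\frac1{2Y_{\epsilon i}}-1\Big| .$$
We claim that
$$\mathbb E_{f,n}\min(1,\eta_\epsilon)\le C\sqrt\nu\,\rho_\epsilon(\nu).\tag{3}$$
We may assume that $\sqrt\nu\rho_\epsilon(\nu)<1/4$. Then $A>15\nu$ and $D<A/3$, so $t_i-2\ge A/5$. Given the data, write $Y_i=\Gamma_i/(\Gamma_0+\Gamma_1)$ with independent $\Gamma_i\sim\mathrm{Gamma}(t_i)$. By Cauchy–Schwarz, the posterior mean of $|1/(2Y_i)-1|=|\Gamma_0-\Gamma_1|/(2\Gamma_i)$ is at most
$$\frac{|t_0-t_1|+\sqrt T}{2(t_i-2)}\le\frac{5(D+\sqrt A+2N)}{2A}.$$
Moreover $G\le1$ and $G(2^kp)\,\mathbb EN\le nh2^{-k}\le\nu$. Hence $\mathbb E\eta_\epsilon\le5(D+\sqrt A+2\nu)/A$, which implies (3) because $A>15\nu$.

Set $W=3\sum_{k\ge l}2^{-k}\sum_{\epsilon\in E_k^*}\min(1,\eta_\epsilon)$. The bound on $\mathbb EW$ follows from (3).

Now fix $\theta$. Under $\lambda$, the sequence $(\sqrt{f^{(k)}}-\sqrt{\theta^{(k)}})^2$ is a submartingale, being a convex function of two martingales. Its integrals are at most $d_H^2$. For
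$$U=h^{-1/2}\sup_k\big|\sqrt{f^{(k)}}-\sqrt{\theta^{(k)}}\big|,$$
Doob's inequality gives $\lambda(U>t)\le d_H^2/(ht^2)$. Therefore $\int U\le2d_H/\sqrt h$.

Both $z\mapsto1/(1+z^2)$ and its logarithm are $1$-Lipschitz. So $|G(\theta^{(k)})-G(f^{(k)})|\le U$, and $G(\theta^{(k)})\le3G(f^{(k)})$ wherever $U\le1$. At such a point of $B_\epsilon$, with $\epsilon\in E_k^*$,
$$|G(\theta^{(k+1)})-G(\theta^{(k)})|\le\min\Big\{1,\;G(\theta^{(k)})\Big|\frac{\theta^{(k)}}{\theta^{(k+1)}}-1\Big|\Big\}\le3\min(1,\eta_\epsilon).$$
Sum over $k\ge l$ and use $f^{(k)}\to f$ almost everywhere. This gives
$$|G(f)-G(f^{(l)})|\le2U+3\sum_{l(\epsilon)\ge l}\min(1,\eta_\epsilon)1_{B_\epsilon}$$
where $U\le1$. The same inequality is trivial where $U>1$. Integration completes the proof. ∎

We next define the perturbations. Fix a $\Lambda$-Lipschitz function $\phi$ on $\mathbb R^d$ that vanishes outside $[0,1]^d$ and satisfies $|\phi|\le1$, $\int\phi=0$ and $\lambda(\phi=1)>0$. Given a cube $R$ of side $w$ and a small $h>0$, divide $R$ into
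$$M=\lfloor wh^{-1/\alpha}/\Lambda\rfloor^d\asymp h^{-1/s}$$
equal cubes, and let $\phi_1,\dots,\phi_M$ be the copies of $\phi$ rescaled to them. An **$(R,h)$-pattern** is a function $g=\sum_i\sigma_i\phi_i$ with signs $\sigma_i=\pm1$. It is bounded by $1$ and is $h^{-1/\alpha}$-Lipschitz, so $hg$ has $\alpha$-Hölder constant at most $2$.

**Proposition 4.** *If $M\ge2^{l+2}$, there is an $(R,h)$-pattern $g$ such that every density $f$ equal to $h(2+g)$ on $R$ satisfies*
$$\int|G(f)-G(f^{(l)})|\,d\lambda\ge c_R:=\lambda(R)\lambda(\phi=1)/16 .$$

*Proof.* On $R'=\bigcup_i\{\phi_i=1\}$ we have $g=\pm1$ and $G(f)=(3-g)/8$. Since $G(f^{(l)})$ is constant on each cell $B$ of level $l$, the integral is at least
$$\frac18\sum_B\Big(\lambda(B\cap R')-\Big|\int_{B\cap R'}g\Big|\Big).$$
With independent fair signs, $\mathbb E|\int_{B\cap R'}g|\le(\lambda(B\cap R')\lambda(R')/M)^{1/2}$. These bounds sum to at most $\lambda(R')(2^l/M)^{1/2}\le\lambda(R')/2$. So some choice of signs works. ∎

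*Proof of Theorem 4(a).* The hypothesis and Proposition 2 give $\tau_j=o(2^{-qj})$. Let $x_*$ be the centre of $\mathcal X$. For $m\ge1$, put $w_m=4^{-m}/2$ and $R_m=x_*+[w_m,2w_m]^d$.

Fix $m$ and let $n\to\infty$. Choose $j$ so that $h=2^j/n$ satisfies
$$m\le c_{R_m}^2\,hn^\kappa<2m .$$
Let $l$ be the largest integer with $2^{l+2}\le M$, and take $g$ from Proposition 4. Then $2^j\asymp n^{1-\kappa}$ and $2^l\asymp n^{\kappa/s}\asymp2^{j/(1+\beta)}$. So $l\le j$ eventually, and $2^{(j-l)/2}\asymp2^{qj}$. In Proposition 3 we therefore have $\mathbb EW\to0$, uniformly in $f$.

Consequently we can choose $n_m$, with corresponding $h_m$ and $g_m$, so that every density $f$ equal to $h_m(2+g_m)$ on $R_m$ satisfies
$$\mathbb P_{f,n_m}\big(d_H^2(f,\theta)\ge m\,n_m^{-\kappa}/64\big)\ge\mathbb P_{f,n_m}(W\le c_{R_m}/2)\ge1-1/m.\tag{4}$$
Take $n_m$ increasing so quickly that $h_m$ decreases and $h_m\le w_m/4$.

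Define $\chi$ on $[0,1/2]$ to be $0$ at $0$, equal to $2h_m$ on $[w_m,2w_m]$, linear between these intervals, and constant on $[1/4,1/2]$. It is $1$-Lipschitz. Put
$$f_0(x)=\chi(|x-x_*|)+\sum_mh_mg_m(x)+\gamma\,(|x-x_*|-1/4)_+ .$$
The first two terms have a sum that is positive except at $x_*$ and is at most $3h_1<1$. Since $\int(|x-x_*|-1/4)_+\ge1/16$, some $\gamma\in(0,16]$ makes $f_0$ a density.

The $g_m$ have disjoint supports, so the Hölder constant of $f_0$ is at most $1+4+16=21$. Also $f_0$ is constant on the boundary of $\mathcal X$, and (4) applies to it for every $m$. ∎

## Appendix C. Proof of Theorem 2(a)

The partition is now arbitrary. We need two auxiliary results about
$$\mathcal R_\epsilon(f,n)=p_\epsilon\min_{N\le2np_\epsilon}\mathbb E_{f,n}[\Delta_\epsilon\mid N_\epsilon=N].$$

**Proposition 5.** *Suppose that numbers $\pi_\epsilon\ge0$ satisfy $\pi_\epsilon\le C_0\mathcal R_\epsilon(f,n)$ and $\sum_{\epsilon'\succeq\epsilon}\pi_{\epsilon'}\le C_0p_\epsilon$ for every $\epsilon$. Then*
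$$\sum_\epsilon\pi_\epsilon\le12\,C_0\,\mathbb E_{f,n}d_H^2(f,\theta).$$

*Proof.* Let $F_\epsilon$ be the event $\theta(B_\epsilon)<p_\epsilon/4$. Given $N_\epsilon$, the variables $\Delta_\epsilon$ and $\theta(B_\epsilon)$ are independent. Also $\mathbb P(N_\epsilon\le2np_\epsilon)\ge1/2$. Hence
$$\pi_\epsilon\big(\tfrac12-\mathbb P(F_\epsilon)\big)\le2C_0\,\mathbb E\big[\sqrt{p_\epsilon\theta(B_\epsilon)}\,\Delta_\epsilon\big].$$
The minimal words for which $F_\epsilon$ occurs have disjoint cells, and each satisfies $p_\epsilon\le4(\sqrt{p_\epsilon}-\sqrt{\theta(B_\epsilon)})^2$. Thus $\sum_\epsilon\pi_\epsilon1_{F_\epsilon}\le4C_0d_H^2$. Sum the display over $\epsilon$ and use Lemma 1. ∎

**Proposition 6.** *Let $p_0p_1>0$ and $\omega_i=b_i/(np_i)$. Then*
$$\mathcal R_\epsilon(f,n)\ge\frac{p_0p_1}{4p}\Big(\frac{\omega_0-\omega_1}{2+\max_i\omega_i}\Big)^2.\tag{5}$$
*If $\min_i\omega_i\le1$, then also $\mathcal R_\epsilon(f,n)\ge\min(1/n,p_0,p_1)/128$.*

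*Proof.* By convexity, $\mathbb E[\Delta_\epsilon\mid N]$ is at least the squared Hellinger distance between $(y_i)$ and $((b_i+Ny_i)/(A+N))$. This distance decreases in $N$. At $N=2np$ the second vector is $z_i=y_i(2+\omega_i)/(2+\bar\omega)$, where $\bar\omega=y_0\omega_0+y_1\omega_1$. The squared distance is then at least
$$(\sqrt{y_0z_1}-\sqrt{y_1z_0})^2=\frac{y_0y_1(\sqrt{2+\omega_0}-\sqrt{2+\omega_1})^2}{2+\bar\omega},$$
which gives (5).

If $\max_i\omega_i\ge2$, the second claim follows from (5). Otherwise $T\le4np$ whenever $N\le2np$. Condition on the data, suppose by symmetry that $t_0\le t_1$, and put $\zeta=(\mathbb E\sqrt{Y_0})^2/\mathbb EY_0$. The Beta moment formula gives
$$\operatorname{Cov}(Y_0,\sqrt{Y_0})=\frac{t_1\,\mathbb E\sqrt{Y_0}}{T(2T+1)},\qquad\text{so}\qquad \operatorname{Var}\sqrt{Y_0}\ge\frac{\operatorname{Cov}(Y_0,\sqrt{Y_0})^2}{\operatorname{Var}Y_0}\ge\frac\zeta{8(T+1)} .$$
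In addition,
$$\mathbb E(\sqrt{Y_0}-\sqrt{y_0})^2\ge\min_{x\in\mathbb R}\mathbb E(x\sqrt{Y_0}-\sqrt{y_0})^2=(1-\zeta)y_0 .$$
Considering $\zeta\ge1/2$ and $\zeta<1/2$ separately, the posterior mean of $\Delta_\epsilon$ is at least $\min\{1/(16T+16),\,y_0/2,\,y_1/2\}$. Multiply by $p$ and use $T\le4np$. ∎

*Proof of Theorem 2(a).* Write $r=r_*$. We may assume that $\mathbb E_{1,m}d_H^2(1,\theta)=o(m^{-r})$. For large $m$, put
$$u=m^{-r},\qquad n=\lfloor m/u\rfloor,\qquad h=c(mu)^{-s},\qquad \xi=h/u .$$
Choose $c$ so small that the $(R_1,h)$-patterns of Appendix B have $M\ge mu$ bumps. Since $s(1-r)>r$, we have $\xi\le1/2$ eventually.

Let $\bar f=u+\gamma(|x-x_*|-1/4)_+$, where $\gamma\le16$ makes it a density. Then $\bar f\le5$, and $\bar f=u$ on $R_1$. For every pattern $g$, both densities $f^\pm=\bar f\pm hg=\bar f(1\pm\xi g)$ belong to $\mathcal H$.

Let $\bar p_\epsilon=\int_{B_\epsilon}\bar f$ and $g_\epsilon=\bar p_\epsilon^{-1}\int_{B_\epsilon}g\bar f$. Put
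$$e_\epsilon=\frac{\bar p_{\epsilon0}\bar p_{\epsilon1}}{\bar p_\epsilon}(g_{\epsilon0}-g_{\epsilon1})^2 .$$
Words with a null child have $e_\epsilon=0$ and are ignored below. The $e_\epsilon$ are the squared coefficients of $g$ in the orthonormal Haar system of the partition in $L^2(\bar f)$. Since $\int g\bar f=0$,
$$\sum_{\epsilon'\succeq\epsilon}e_{\epsilon'}\le\bar p_\epsilon,\qquad \sum_\epsilon e_\epsilon=c_1u,\quad\text{where }c_1=\lambda(R_1)\int\phi^2 .\tag{6}$$
We discard two classes of words.

*Words with $b_{\epsilon i}\le m\lambda(B_{\epsilon i})$ for some $i$.* This class does not depend on $g$. Let $\bar e_\epsilon$ be the average of $e_\epsilon$ over all choices of signs. The $\phi_i$ are orthogonal in $L^2(\bar f)$, with squared norms at most $u/M$. Bessel's inequality therefore gives $\bar e_\epsilon\le u/M\le1/m$. Also $\bar e_\epsilon\le4\min_i\bar p_{\epsilon i}\le20\min_i\lambda(B_{\epsilon i})$.

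By Proposition 6, $\bar e_\epsilon\le C\mathcal R_\epsilon(1,m)$ on this class. By (6) and Proposition 5 at $f=1$, the sum of $\bar e_\epsilon$ over the class is $o(u)$. Fix a pattern for which the sum of $e_\epsilon$ over it is at most $c_1u/4$.

*Words with $\max_i|g_{\epsilon i}|\le c_2:=c_1/8$.* Let $\Phi(t)=t^2$ for $|t|\le c_2$ and $\Phi(t)=2c_2|t|-c_2^2$ otherwise. This function is convex. The gaps $\sum_i\bar p_{\epsilon i}\Phi(g_{\epsilon i})-\bar p_\epsilon\Phi(g_\epsilon)$ are nonnegative, and their sum over all words is $\int\Phi(g)\bar f\le2c_2u$. On this class the gap equals $e_\epsilon$. So the class contributes at most $c_1u/4$.

The remaining words have $\sum e_\epsilon\ge c_1u/2$. Each of them has a child $i$ with
$$c_2\bar p_{\epsilon i}\le\int_{B_{\epsilon i}}|g|\bar f\le u\lambda(B_{\epsilon i})\le\frac{ub_{\epsilon i}}m\le\frac{b_{\epsilon i}}n .$$
The ratios of Proposition 6 under $f^\pm$ are $\omega_i^\pm=b_{\epsilon i}/\{n\bar p_{\epsilon i}(1\pm\xi g_{\epsilon i})\}$. Hence $\max_i\omega_i^\pm\ge c_2/2$ for both signs.

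The derivative of $\log\frac{1+t}{1-t}$ is at least $2$. So the two numbers $\log(\omega_0^\pm/\omega_1^\pm)$ differ by at least $2\xi|g_{\epsilon0}-g_{\epsilon1}|$, and one of them has absolute value at least $\xi|g_{\epsilon0}-g_{\epsilon1}|$. For that sign, the inequality $1-\exp(-t)\ge t/2$ on $[0,1]$ gives
$$\frac{|\omega_0^\pm-\omega_1^\pm|}{\max_i\omega_i^\pm}\ge\frac\xi2\,|g_{\epsilon0}-g_{\epsilon1}| .$$
Then (5) yields $\mathcal R_\epsilon(f^\pm,n)\ge c\,\xi^2e_\epsilon$.

Assign each remaining word to such a sign. Apply Proposition 5 to $f^+$ and to $f^-$, with weights $\xi^2e_\epsilon$ on the words assigned to each. Its second hypothesis follows from (6). We obtain
$$\sum_\pm\mathbb E_{f^\pm,n}d_H^2(f^\pm,\theta)\ge c\,\xi^2u\asymp m^{r-2s(1-r)}=m^{-r(1+r)}\asymp n^{-r}.\qquad∎$$

## Appendix D. Proof of Theorem 2(b)

The Hilbert curve from $[0,1]$ onto $[0,1]^d$ is $1/d$-Hölder, preserves Lebesgue measure, and is one-to-one outside a null set (see, for example, He and Owen, 2016). By transporting the partition along it, we may work with densities on $[0,1]$ that are $s$-Hölder with a fixed constant $L'$. These densities are uniformly bounded.

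Choose an integer $Q$ with $L'Q^{-s}\le1/2$, and put $z_k=(k-1)/Q$ for $k=1,\dots,Q$. Every such density has $f(z_k)\ge1/2$ for some $k$. Let $\beta=r_*/(1-r_*)$. The equation for $r_*$ becomes $s=\beta+\beta^2/(2+2\beta)$, which implies
$$\beta<s\le\beta+\beta s,\qquad 2s<3\beta,\qquad \frac{2s-\beta}{1+2\beta}=\frac\beta{1+\beta}=r_* .\tag{7}$$

**Step 1: a family of intervals.** Start with $Q$ abstract *pieces* of size $1$, labelled $1,\dots,Q$. Every piece of size $\mu$ has the following offspring, which are again pieces:

- two *halves*, of size $\mu/2$;
- $Q$ *guests*, labelled $1,\dots,Q$, of size $c_0\mu^{1+\beta}$, where $c_0=(1-2^{-\beta})/(2Q)$.

Call the initial pieces and all guests *roots*. The guests of a piece of size $\mu$ and of its iterated halves have total size $\mu^{1+\beta}/2\le\mu/2$. By iteration, all guests descending from that piece have total size at most $\mu^{1+\beta}$. In particular, the roots have total size at most $2Q$.

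Repeated halving of a root produces at most one generation with sizes in $(t/2,t]$. Hence at most $4Q/t$ pieces have size in $(t/2,t]$. Summing over dyadic ranges shows that the guests of size at most $c_0t^{1+\beta}$ have total size at most $Ct^\beta$.

By symmetry, the roots of each label have the same total size $S\in[1,2]$. Represent each root by a half-open interval whose length is its size divided by $QS$. Place the roots of label $k$ end to end in $(z_k,z_k+1/Q]$, from right to left in decreasing order of size. They fill this interval. Represent halves by bisection. The previous bound now gives the following property.

(P) Every guest of label $k$ that descends from a piece of size $\mu$ lies within $C\mu^\beta$ of $z_k$.

**Step 2: the prior.** Let $B(I)$ be the union of the piece $I$ and all guests descending from it. It is the disjoint union of the sets $B(J)$ over the $Q+2$ offspring $J$ of $I$.

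First separate the sets $B(I)$ of the initial pieces by $Q-1$ splits with $\mathrm{Beta}(1,1)$ variables. Then, for each piece $I$ of size $\mu$, divide $B(I)$ as follows.

1. Split off the sets $B(J)$ of its $Q$ guests, one at a time. Each receives a $\mathrm{Beta}(\mu^\beta,1)$ share.
2. Split the remainder into the sets $B(J)$ of its two halves, using $\mathrm{Beta}(a,a)$ with $a=2\mu^{-\beta}$.

Every piece $I$ equals $B(I)$ minus countably many cells, so the cells generate the Borel sets.

Under the prior mean, a path passes from a piece of size $\mu$ to one of its guests with probability at most $Q\mu^\beta$. Sizes at least halve along a path. By the Borel–Cantelli lemma, almost surely $\theta$ is carried by paths that enter finitely many guests. On the paths whose last root is $I$, it is dominated by the dyadic Pólya Tree on $I$ formed from the variables in item 2. That tree satisfies Kraft's condition. Hence $\theta$ has a density.

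**Step 3: the risk.** By Lemma 1, it suffices to bound $\sum_\epsilon p_\epsilon\mathbb E\Delta_\epsilon$. By Proposition 1, any fixed finite set of splits contributes $O(1/n)$. We may therefore assume that $\mu$ is below a small constant that does not depend on $f$.

A split in item 1 has $p\le C\mu$ and $p_0\le C\mu^{1+\beta}$. By Proposition 1(ii), it contributes at most $C\min(1/n,\mu^{1+\beta})$.

Consider the split in item 2. Each half has a guest whose label $k$ satisfies $f(z_k)\ge1/2$. By (P), $f\ge1/4$ on that guest. Thus
$$c\mu^{1+\beta}\le p\le C\mu .$$
The masses of the two halves themselves differ by at most $C\mu^{1+s}$. Their descendant guests can be matched in pairs with equal sizes and labels. By (P), the values of $f$ on matched guests differ by at most $C\mu^{\beta s}$. Using (7),
$$p\delta=|p_0-p_1|\le C\mu^{1+s}+C\mu^{1+\beta+\beta s}\le C\mu^{1+s},\qquad\text{so}\qquad\delta\le C\mu^{s-\beta}.$$
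By Proposition 1(i), this split contributes at most
$$C\min(1/n,\mu^{1+\beta})+C\min(\mu^{2s-3\beta}/n,\;\mu^{1+2s-\beta}).$$

There are $O(2^j)$ pieces with size in $(2^{-j-1},2^{-j}]$. The risk is therefore at most
$$C\sum_{j\ge0}\Big[\min\Big(\frac{2^j}n,2^{-\beta j}\Big)+\min\Big(\frac{2^{(1+3\beta-2s)j}}n,2^{-(2s-\beta)j}\Big)\Big]=O\Big(n^{-\frac\beta{1+\beta}}+n^{-\frac{2s-\beta}{1+2\beta}}\Big).$$
By (7), both exponents equal $r_*$. ∎

## Appendix E. Proof of Theorem 3

The bracket in (1) is at most $\log(1+n/a_l)+1/a_l$ in absolute value. This bound is summable in $l$, so expectations can be taken term by term. We use two auxiliary results, under Assumptions 1 and 2, with $V_n$ as in Appendix A.

**Proposition 7.** *For $f\in\mathcal H$,*
$$\mathbb E_{f,n}\hat H_n-H(f)=\mathbb E_{f,n-1}K(f,\theta)-\Omega_n(f),\qquad 0\le\Omega_n(f)\le CV_n .$$

*Proof.* For any function $F$,
$$\mathbb E_{f,n}[N_{\epsilon i}F(N_{\epsilon i},N_\epsilon)]=np_{\epsilon i}\,\mathbb E_{f,n-1}F(N_{\epsilon i}+1,N_\epsilon+1).\tag{8}$$
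Apply this to (1). Then use $\psi(x+1)=\psi(x)+1/x$, Lemma 1, and the chain rule $-H(f)=\sum_{\epsilon,i}p_{\epsilon i}\log(2y_{\epsilon i})$. The identity follows, with
$$\Omega_n(f)=\sum_{l\ge1}\sum_{\epsilon\in E_{l-1}^*}\sum_ip_{\epsilon i}\,\mathbb E_{f,n-1}\Big[\frac1{N_{\epsilon i}+a_l}-\frac1{N_\epsilon+2a_l}\Big].$$
Every term is nonnegative. By (2) and $\inf_la_l>0$, every term is at most $\min(C/n,\,p_{\epsilon i}/a_l)$. ∎

**Proposition 8.** *We have $\mathbb E_{1,n}\hat H_n\le0$ for all $n$. If $a_l\ge4$ and $n=\lceil2^{l-1}a_l\rceil$, then $\mathbb E_{1,n}\hat H_n\le-1/(128a_l)$.*

*Proof.* Write $a=a_l$. By (8), level $l$ contributes
$$I_l=\mathbb E[\log2+\psi(N_0+1+a)-\psi(N+1+2a)]$$
to $-\mathbb E_{1,n}\hat H_n$. Here $N\sim\mathrm{Bin}(n-1,2^{1-l})$, and $N_0\sim\mathrm{Bin}(N,1/2)$ given $N$. The formula $\psi(x)-\psi(x')=\int_0^1(z^{x'-1}-z^{x-1})(1-z)^{-1}dz$ gives
$$I_l=\log2+\mathbb E\int_0^1\frac{z^{N+2a}-z^a\big(\frac{1+z}2\big)^N}{1-z}\,dz .$$
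Cut the integral at $1-\eta$, and take $(1+z)/2$ as the new variable in its second term. That term then extends to $1-\eta/2$, and its integral over $[1-\eta,1-\eta/2]$ tends to $\log2$ as $\eta\to0$. Hence
$$I_l=\int_0^1\mathbb E[z^N]\,\frac{z^{2a}-(2z-1)_+^a}{1-z}\,dz\ge0 .$$

For the stated $n$ we have $\mathbb EN\le a$, so $\mathbb Ez^N\ge z^a$ by Jensen's inequality. Put $z=1-t$ and use $(1-t)^{2a}-(1-2t)^a\ge at^2(1-2t)^{a-1}$. Since $a\ge4$,
$$I_l\ge\int_0^{1/a}at(1-t)^a(1-2t)^{a-1}dt\ge\frac1{64}\int_0^{1/a}at\,dt=\frac1{128a}.\qquad∎$$

*Proof of Theorem 3.* Let $r=r_c$ and $\beta=r/(1-r)$, so that $2q=\kappa=r$ in Theorem 4.

(a) If $f_0=1$ does not work, then $\mathbb E_{1,n}\hat H_n=o(n^{-r})$. Proposition 8 gives $(2^la_l)^r/a_l\to0$, that is, $a_l2^{-\beta l}\to\infty$. For each $t\ge1$ we thus have $a_l\ge t2^{\beta l}$ for all but finitely many $l$. It follows that $\limsup_nn^rV_n\le Ct^{-1/(1+\beta)}$, with $C$ independent of $t$. So $V_n=o(n^{-r})$.

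Proposition 7 now gives $\mathbb E_{1,n}K(1,\theta)=o(n^{-r})$. Since $\|1-\theta\|_1\le2K(1,\theta)^{1/2}$, the hypothesis of Theorem 4(a) holds. Its density $f_0$ satisfies $\limsup_nn^r\mathbb E_{f_0,n}K(f_0,\theta)=\infty$. Applying Proposition 7 at $f_0$, with $V_n=o(n^{-r})$, proves the claim.

(b) By Proposition 7 and the bounds of Appendix A, the bias is $O(n^{-r})$ uniformly on $\mathcal H$. Adding one point to a sample of size $n-1$ changes the triple sum in (1) at one word per level. The change at level $l$ equals the bracket at the new counts plus
$$\frac{N_{\epsilon i}}{N_{\epsilon i}+a_l}-\frac{N_\epsilon}{N_\epsilon+2a_l}$$
at the old counts. The total change is therefore at most
$$\sum_{l\ge1}\big[\log(1+n/a_l)+1/a_l+\min(1,n/a_l)\big]=O(\log^2n)$$
in absolute value. The Efron–Stein inequality gives $\operatorname{Var}\hat H_n=O(n^{-1}\log^4n)$. This is $o(n^{-2r})$ because $r<1/2$. ∎

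## References

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71, 271–291.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2. arXiv:0807.2734.

Castillo, I. (2017). Pólya tree posterior distributions on densities. *Ann. Inst. Henri Poincaré Probab. Stat.* 53, 2074–2102.

Castillo, I. and Mismer, R. (2021). Spike and slab Pólya tree posterior densities: adaptive inference. *Ann. Inst. Henri Poincaré Probab. Stat.* 57. arXiv:1911.12106.

Corrêa, F., Stern, R. B. and Stern, J. M. (2025). Kullback-Leibler consistency of $p$-dimensional Pólya Tree posteriors and differential entropy estimation. arXiv preprint.

Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* 2, 615–629.

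Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS* 35.

He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. *J. R. Stat. Soc. Ser. B* 78, 917–931.

Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM 2009*.

Jiao, J., Gao, W. and Han, Y. (2018). The nearest neighbor information estimator is adaptively near minimax rate-optimal. *NeurIPS* 31. arXiv:1711.08824.

Kraft, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* 1, 385–388.

Lavine, M. (1992). Some aspects of Pólya tree distributions for statistical modelling. *Ann. Statist.* 20, 1222–1235.
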